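# The Cost of Repeatedly Merging Core-sets for Diversity Maximization in Metric Spaces of Bounded Doubling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In doubling dimension $D$, the remote-edge and remote-cycle problems have $(1+\epsilon)$-core-sets of $O(k/\epsilon^D)$ points, computable from distances alone in one streaming pass or two MapReduce rounds. When core-sets are merged and reduced along a deeper tree, the known size bounds grow with the depth. We show that such growth is unavoidable. In our model the input is partitioned adversarially among the leaves, information travels only towards the root, and a node measures distances only among the points it receives. Side messages are unrestricted. For a fixed integer $D\ge2$, even $k$ and $\epsilon\le1/18$, the optimal deterministic size for the two problems lies between $\Omega(kh^{D-1}/\epsilon^D)$ and $O(kh^D/\epsilon^D)$, where $h\ge1$ is a Strahler-type rank of the tree. For $k=2$, no size independent of the tree yields any constant approximation, already in doubling dimension 2 (dimension 3 for randomized algorithms). In terms of Assouad's covering exponent, the deterministic threshold is 1: a size independent of the tree is possible below it and impossible above it. The deterministic lower bounds extend to algorithms that read coordinates in $\ell_\infty$ of unbounded dimension, if their side messages come from a finite alphabet.

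## 1 Introduction

Diversity maximization asks for $k$ points of a dataset that are as spread out as possible. On large inputs it is usually solved through a *core-set*, a small subset that still contains a nearly optimal solution. Core-sets are attractive because they can be united and then reduced again. In this paper we ask how many times this can be done before they must grow.

**Diversity measures.** We use the six measures studied by Ceccarello, Pietracaprina, Pucci and Upfal [7]. For a set of $k\ge2$ points, *remote-edge* is the smallest pairwise distance and *remote-clique* is the sum of the pairwise distances. *Remote-star*, *remote-bipartition*, *remote-tree* and *remote-cycle* are the minimum weights of a spanning star, a balanced cut, a spanning tree and a tour. For $k=2$ the six measures agree up to scaling.

**Computation model.** The algorithms of [7] all follow one pattern. Parts of the input sit at the leaves of a tree, and each node examines the distances among the points it receives and forwards a few of them. The tree is a caterpillar for the one-pass algorithm, a star for the two-round algorithm, and a balanced tree for the recursive algorithm. In the first two cases $O(k/\epsilon^D)$ points suffice for remote-edge, although a caterpillar is as deep as the stream is long. It is natural to ask whether this size suffices on every tree.

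**Related work.** Composable core-sets for diversity were introduced in [11] and improved in [2], with constant approximation factors in general metrics. The factor $1+\epsilon$ for doubling metrics is due to [7]. Later work gave approximation schemes for three of the measures [8] and dynamic core-sets [15].

For $L$ levels of recursion, the size in [7, Theorem 8] carries an extra factor $2^{LD}$. Spending accuracy $\epsilon/L$ on each level, as is standard in merge-and-reduce [5], lowers this factor to $O(L)^D$. Errors also accumulate with the rounds in the $k$-center algorithms of [6, 13], and [6] proves that streaming $k$-center core-sets need $\Omega(k/\epsilon^D)$ points. We know of no lower bound for doubling metrics that grows with the depth.

Summaries whose size and error are unaffected by merging are called *mergeable* [1]. Feldman et al. [10] simulate deterministic streaming algorithms for total symmetric functions on arbitrary trees. They also give separations for promise problems, which arise at a single merge. The obstruction found here builds up over many merges.

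**Our contribution.** We show that the size is governed by the *rank* $h$ of the tree, which is the height of the largest complete $\lceil2^D\rceil$-ary tree that it contains as a rooted minor. Stars and caterpillars have rank at most 1. Our main result (Theorem 2) is a lower bound for all six measures. For remote-edge and remote-cycle it is tight in $k$ and $\epsilon$, and within one factor of $h$ overall (Table 1).

| Tree | Previous upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| $L$ levels, fan-in at least $2^D$ | $L^D$ | $L^D$ | $L^{D-1}$ |
| complete binary, $\ell$ leaves | $\log^D\ell$ | $\log^D\ell$ | $\log^{D-1}\ell$ |
| any tree of rank $h\ge1$ | $(\text{height})^D$ | $h^D$ | $h^{D-1}$ |

*Table 1: Asymptotic deterministic sizes for remote-edge and remote-cycle, in units of $k/\epsilon^D$, for a fixed integer $D\ge2$, even $k$ and $\epsilon\le1/18$.*

Thus, for algorithms that use only distances, streaming is strictly easier than merging. We also locate the dimension at which the deterministic separation begins (Corollary 1), prove a weaker bound for randomized algorithms (Theorem 3), and extend the deterministic bound to algorithms that read coordinates in $\ell_\infty$ (Theorem 4).

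The upper bound is a simple combination of the doubling algorithm [9], the delegates of [7], and union by rank. The lower bound uses an adversary that completes the metric after the run, a device familiar from query lower bounds such as [4]. The difficulty is to keep the completed metric doubling. We show the algorithm a homogeneous space in which sibling subtrees cannot agree on which locations to keep, so representatives must change often. We then line these changes up along one extra coordinate that no node can detect.

We do not determine the exact exponent of $h$. Our lower bounds do not cover random partitions, or algorithms that send information back down the tree.

Section 2 gives the definitions and Section 3 the upper bound. Section 4 constructs the hard inputs, Section 5 applies them to the six measures, and Section 6 treats randomization and coordinates.

## 2 Preliminaries

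A metric space has *doubling dimension* at most $D$ if each ball is covered by $2^D$ balls of half its radius. Following Assouad [3], for $C\ge1$ and $D>0$ it is *$(C,D)$-homogeneous* if each ball of radius $\rho$ is covered by at most $C(\rho/r)^D$ balls of radius $r$, whenever $0<r\le\rho$. Doubling dimension at most $D$ implies $(2^D,D)$-homogeneity.

For real $D>1$, let $\mathcal H_D$ be the class of $(15,D)$-homogeneous spaces which, if $D$ is an integer, also have doubling dimension at most $D$. Our hard inputs come from $\mathcal H_D$.

Let $\operatorname{div}_k(S)$ be the largest diversity of a $k$-subset of $S$. A set $T\subseteq S$ with $|T|\ge k$ is a *$\beta$-core-set* if $\operatorname{div}_k(T)\ge\operatorname{div}_k(S)/\beta$. Let $\rho_j^*$ be the optimal remote-edge value of $j$ points of $S$, with $\rho_j^*=0$ if $|S|<j$.

**Fact 1** ([7, Fact 1, Lemmas 1 and 2]). *The set $S$ is covered by $k$ balls of radius $\rho_k^*$. Let $0<\epsilon\le1$, let $O$ be an optimal solution, and let $T\subseteq S$ have at least $k$ points. If some map $O\to T$ moves each point by at most $\epsilon\rho_k^*/4$, then $T$ is a $(1+\epsilon)$-core-set for remote-edge and remote-cycle. If the map is injective, the same holds for the other four measures.*

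**Definition 1.** Let the input be partitioned among the leaves of a rooted tree, with empty parts allowed. Each point is labeled by its leaf and an index. In a *scheme of size $m$*, a leaf receives its part, and an internal node receives the points and messages forwarded by its children. A node $v$ sees the labels and pairwise distances of the points it receives. It forwards a subset $T_v$ of at most $m$ of them, and an arbitrary message. The scheme has *ratio $\beta$* on a class of spaces if the root forwards a $\beta$-core-set for every partitioned input of at least $k$ points from a space in the class.

Computation is unrestricted, and schemes are deterministic unless stated otherwise. Throughout, $b=\lceil2^D\rceil$, so $2\le b\le2^{D+1}$.

**Definition 2.** Every node has *rank* at least 0. A node has rank at least $j+1$ if it has $b$ proper descendants of rank at least $j$, none an ancestor of another. The rank of a tree is that of its root.

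For $b=2$ this is the Horton–Strahler number, counted from zero. A tree with $\ell$ leaves has rank at most $\log_b\ell$. A complete binary tree of height $g$ has rank at least $\lfloor g/\lceil D\rceil\rfloor$.

**Fact 2.** *A scheme for a tree of rank $h$ yields a scheme of the same size and ratio for the complete $b$-ary tree of height $h$.*

*Proof.* Mark the root, then $b$ descendants witnessing its rank, and continue for $h$ generations. Put one part of the input at a leaf below each lowest marked node, and leave the other leaves empty. Each marked node can simulate all nodes of which it is the nearest marked ancestor. ∎

## 3 Core-set construction

Our building block is a variant of the streaming algorithms of [7, 9], which we call a *bucket*. It has parameters $k'$ and $q$, and a threshold $r$ that is initially 0. It partitions the points fed to it into clusters, each with a center. Of a cluster with $a$ points it stores $\min\{a,q\}$, including the center.

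To *thin* a bucket, scan its centers from oldest to newest. If a center is within distance $r$ of an earlier surviving center, merge its cluster into the cluster of that center. A new point forms a singleton cluster, after which the bucket is thinned. If $k'+1$ centers survive, we set $r$ to twice their minimum pairwise distance and thin again, which leaves at most $k'$ centers.

**Lemma 1.** *Any set $X$ of points of $S$ fed to a bucket can be mapped to stored points so that each point moves by at most $8\rho^*_{k'+1}$. If $|X|\le q$, the map can be chosen injective.*

*Proof.* We always have $r\le2\rho^*_{k'+1}$, and each change more than doubles $r$. A center that survives a thinning also survives all later thinnings with the same threshold. Hence the center of a given point changes at most once for each threshold, and then by at most that threshold. Every point is therefore within $2r$ of its center, and clusters have diameter at most $4r$. Map each point of $X$ to a stored point of its own cluster. If $|X|\le q$, there are enough stored points to do so injectively. ∎

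We give each bucket a *level*. A leaf feeds its part to a new bucket of level 0 and forwards it. An internal node finds the highest level $j$ among the buckets it receives and proceeds as follows.

1. If at least $b$ buckets have level $j$, it feeds the stored points of all received buckets to a new bucket of level $j+1$, and forwards this bucket.
2. Otherwise, it feeds the stored points of all lower-level buckets to one bucket of level $j$, and forwards the buckets of level $j$.

Each node also forwards $k$ arbitrary received points, or all of them if it has fewer. For $k'\ge k$, the size is at most $(b-1)k'q+k\le bk'q$.

**Lemma 2.** *On a tree of rank $h$, every bucket has level at most $h$.*

*Proof.* We claim that the buckets of level $j$ forwarded by a node were created at pairwise incomparable nodes of its subtree, each of rank at least $j$. Step 2 preserves this, since different children have disjoint subtrees. In Step 1, the creators of $b$ buckets of level $j$ show that the current node has rank at least $j+1$. ∎

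The next lemma is the known fact that spaces of exponent below 1 are uniformly disconnected (see [12]).

**Lemma 3.** *In a $(C,D)$-homogeneous space with $D<1$, the endpoints of a sequence with steps of length at most $r$ are within distance $Ar$, where $A=(4C)^{1/(1-D)}$.*

*Proof.* Suppose that $r>0$ and that the sequence leaves the ball of radius $Ar$ around its first point $x$. Then each $t\in[0,Ar]$ lies in $[d(x,y),d(x,y)+r]$ for some point $y$ of that ball. The ball is covered by $CA^D$ balls of radius $r$, so $[0,Ar]$ is covered by $CA^D$ intervals of length $3r$. This gives $A\le3CA^D$, a contradiction. ∎

**Theorem 1.** *Let $0<\epsilon\le1$ and let the tree have rank $h$. Put $L=h+1$ if $D\ge1$, and $L=(4C)^{1/(1-D)}$ if $D<1$. On $(C,D)$-homogeneous spaces there is a scheme of ratio $1+\epsilon$ and size at most*
$$2C\,(128L/\epsilon)^D\,kq,$$
*where $q=1$ for remote-edge and remote-cycle, and $q=k$ for the other four measures.*

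*Proof.* Take $k'=\lfloor C(64L/\epsilon)^Dk\rfloor$. By Fact 1, $S$ is covered by $k'$ balls of radius $\epsilon\rho_k^*/(64L)$. Hence $\rho^*_{k'+1}\le\epsilon\rho_k^*/(32L)$.

Let each point of an optimal solution start as its own proxy. When a bucket is emptied into another, and once more for the buckets forwarded by the root, apply Lemma 1 to the proxies that were fed to it. Coexisting buckets have been fed disjoint sets, so the proxies remain distinct if $q=k$.

A proxy passes through buckets of strictly increasing levels. By Lemma 2 it makes at most $h+1$ steps, each of length at most $8\rho^*_{k'+1}$. By the triangle inequality, or by Lemma 3 if $D<1$, it moves by at most $8L\rho^*_{k'+1}\le\epsilon\rho_k^*/4$ in total. Fact 1 gives the ratio, and the size is at most $bk'q$. ∎

## 4 Hiding points from a scheme

### 4.1 The space

Fix a real $D>1$, integers $h,K,s\ge1$, and $0<\Delta\le h$. The function
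$$\psi(t)=\frac{t^D}{\min\{t,h\}}$$
is an increasing bijection of $(0,\infty)$. For integers $j\le s$, let $w_j=\psi^{-1}(2^{j-1})$, so that $w_1=1$. Put $R=w_s$ and $H=4(R+\Delta)$.

Let $U$ be the group of finitely supported binary sequences $(u_j)_{j\le s}$ under addition modulo 2. Put $\|0\|=0$, and otherwise $\|u\|=w_j$ for the largest $j$ with $u_j=1$. This defines an ultrametric of diameter $R$. A *position* is an element $(i,u)$ of $\mathbb Z_K\times U$. Its norm is $\max\{H|i|,\|u\|\}$, where $|i|$ is the cyclic distance from $i$ to 0.

The space $\mathcal X$ contains all pairs $(x,a)$ of a position $x$ and an *altitude* $a\in[-\Delta,0]$. For each $i\in\mathbb Z_K$ it also contains one *probe*, with position $(i,0)$ and an altitude $\eta_i\in\{2R,2R+\Delta\}$ to be chosen later. The distance is
$$d\big((x,a),(x',a')\big)=\max\{\|x-x'\|,\,|a-a'|\}.$$
The points with a given $i$ form *copy $i$*, which has diameter at most $H/2$.

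The digits $u_j$ with $j\le0$ form the *tag* of a position. Tags serve only to keep points distinct. Setting the tag to zero gives the *cell* of the position, and this operation does not increase distances. The cells form a group $M$ of order $N=K2^s$.

**Lemma 4.** *The space $\mathcal X$ belongs to $\mathcal H_D$. For $t\ge1$, copy 0 has at most $2\psi(t)$ cells of norm at most $t$. Moreover,*
$$\sum_{y\in M}e^{-3D\|y\|}\le2.\tag{1}$$

*Proof.* A ball of radius $t$ in $U$ is obtained by fixing all digits above $J(t)=\min\{s,1+\lfloor\log_2\psi(t)\rfloor\}$. A ball of radius $\rho$ therefore splits into at most $2^{\lceil\log_2(\psi(\rho)/\psi(r))\rceil}\le2\psi(\rho)/\psi(r)$ balls of radius $r$. A subinterval of $[-\Delta,0]$ of length at most $2\rho$ is covered by $2\min\{\rho,h\}/\min\{r,h\}$ intervals of radius $r$. Multiplying, and adding one ball for the probe, we cover the part of a ball of radius $\rho$ that lies in the copy of its center by $5(\rho/r)^D$ balls of radius $r$.

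If $\rho<H$, this part is the whole ball. If $\rho\ge H$, the ball consists of at most $3\rho/H$ consecutive copies. It is then covered by $(3\rho/H)\cdot5(H/r)^D\le15(\rho/r)^D$ balls if $r\le H$, and by $\lceil3\rho/r\rceil$ balls if $r>H$. Thus $\mathcal X$ is $(15,D)$-homogeneous.

Now let $D\ge2$ be an integer. We cover a ball of radius $\rho$ by balls of radius $\rho/2$.

- Suppose that $\rho<H$ and the ball has no probe. For $\rho\le h$ the two factors need $2^{D-1}$ and 2 balls. For $\rho>h$ they need $2^D$ and 1.
- Suppose that $\rho<H$ and the ball has a probe and another point. Then $\rho\ge2R$, so one ball covers $U$. Three balls suffice, one of them for the probe.
- Suppose that $\rho\ge H$. Three balls suffice, since $2\lfloor\rho/H\rfloor+1\le3(2\lfloor\rho/(2H)\rfloor+1)$.

Hence the doubling dimension is at most $D$.

For $t\ge1$, copy 0 has $2^{J(t)}\le2\psi(t)\le2t^D$ cells of norm at most $t$. Other copies contribute only if $t\ge H$, and then the total is at most $(3t/H)\cdot2R^D\le6t^D$. Nonzero cells have norm at least 1, and $t^D\le e^{D(t-1)}$. The sum in (1) is thus at most
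$$1+\int_1^\infty6t^D\cdot3De^{-3Dt}\,dt\le1+9e^{-3D}\le2.\qquad∎$$

### 4.2 The adversary

**Lemma 5.** *Consider a scheme of size $m$ and a node $v^*$ whose subtree is complete $b$-ary of height $h-1$. Let $\Delta=h/13$ and suppose that $N\ge64bm$. One can give each leaf of this subtree one non-probe point of $\mathcal X$ in each cell, all points being distinct, so that:*

1. *every point forwarded by $v^*$ has altitude 0;*
2. *at least half of all the points have altitude $-\Delta$.*

*Proof.* We first choose positions, running the scheme as if all altitudes were 0. We call this the *flat run*. Give each leaf its own tag, and one point with that tag in each cell. Working upwards, at each internal node we translate the points below each child $c$ by a cell $\sigma_c$, chosen below. A translation preserves the distances within a subtree, so it does not affect the run there.

*A potential.* Let $S_v$ be the set of points below $v$, and write $\bar p$ for the cell of $p$. Define a graph $G_v$ on $S_v$ by joining two points if some node in the subtree of $v$ receives both in the flat run. The length of an edge is the distance between the two positions. Let $\operatorname{dist}_v$ be the shortest-path distance in $G_v$. For a node $v$ of height $j$, a point $p\in S_v$ and a cell $y$, put $\lambda=3D$ and
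$$\gamma_{v,p}(y)=\min_{t\in T_v}\big\{\operatorname{dist}_v(p,t)+\|\bar t-y\|\big\},\qquad F_v(y)=b^{-j}\sum_{p\in S_v}e^{-\lambda\gamma_{v,p}(y)}.$$
An empty minimum is $+\infty$.

Let $Z_v$ be the set of the at most $m$ cells occupied by $T_v$. If $t$ attains the minimum above, then $\gamma_{v,p}(y)\ge\gamma_{v,p}(\bar t)+\|\bar t-y\|$. Hence $F_v(y)\le\sum_{z\in Z_v}F_v(z)e^{-\lambda\|z-y\|}$. By (1) and the Cauchy–Schwarz inequality,
$$\|F_v\|_1\le2\sum_{z\in Z_v}F_v(z)\le2\sqrt m\,\|F_v\|_2,\tag{2}$$
where the norms use counting measure on $M$.

*Choosing the translations.* We show by induction that they can be chosen so that, at height $j$,
$$\|F_v\|_2^2\le4N\,b^{-2j/3}.\tag{3}$$
At a leaf, $\gamma_{v,p}(y)\ge\|\bar p-y\|$. So $F_v\le2$ by (1), and (3) holds.

Let $c$ be a child of $v$ and let $p\in S_c$. Points of $S_c\setminus T_c$ have edges only in $G_c$. A path from $p$ to $t\in T_v$ therefore stays in $G_c$ until it first meets some $t'\in T_c$, and the rest of it has length at least $\|\bar t'-\bar t\|$. Thus $\gamma_{v,p}\ge\gamma_{c,p}$, both being computed after the translation. Writing $F_c$ for the function before the translation, we obtain, whatever $v$ forwards,
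$$F_v(y)\le\frac1b\sum_cF_c(y-\sigma_c).$$
For independent uniform $\sigma_c\in M$, the expected squared norm of the right-hand side is
$$\frac1{b^2}\Big(\sum_c\|F_c\|_2^2+\frac1N\sum_{c\ne c'}\|F_c\|_1\|F_{c'}\|_1\Big)\le\Big(\frac1b+\frac{4m}N\Big)\max_c\|F_c\|_2^2,$$
by (2). The last factor in parentheses is at most $17/(16b)\le b^{-2/3}$. So some choice of translations gives (3).

*Most points are far from the output.* Let $\delta(p)=\operatorname{dist}_{v^*}(p,T_{v^*})$, which equals $\min_{z\in Z_{v^*}}\gamma_{v^*,p}(z)$. There are $b^{h-1}N$ points, so by (3) the average of $e^{-\lambda\delta(p)}$ is at most
$$\frac1N\sum_{z\in Z_{v^*}}F_{v^*}(z)\le2\sqrt{m/N}\;b^{-(h-1)/3}\le\tfrac14b^{-h/3}.$$
Since $3/13<(\ln2)/3$, we have $e^{\lambda\Delta}\le2^{Dh/3}\le b^{h/3}$. By Markov's inequality, at most a quarter of the points have $\delta(p)<\Delta$.

*Choosing the altitudes.* Give $p$ the altitude $-\min\{\Delta,\delta(p)\}$. Two points received by a common node in the flat run are adjacent in $G_{v^*}$, so their altitudes differ by at most the distance between their positions. Their distance in $\mathcal X$ is therefore the same as in the flat run. By induction from the leaves, the actual run in the subtree coincides with the flat run. Both claims follow. ∎

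## 5 Applications to diversity maximization

We now use the probes to turn lost altitude into lost diversity.

**Theorem 2.** *Let $D>1$, let $k$ be even, and consider a scheme of size $m$ on a tree of rank $h\ge1$.*

*(a) If it has ratio $1+\epsilon$ on $\mathcal H_D$ for remote-edge, remote-cycle or remote-tree, with $0<\epsilon\le1/18$, then*
$$m>\frac{k\,h^{D-1}}{256\,(624\,\epsilon)^D}.$$

*(b) If it has any ratio $\beta>1$ on $\mathcal H_D$ for remote-edge, then $m>\frac k{512}\big(\frac h{52\beta}\big)^{D-1}$.*

*(c) If it has any ratio $\beta>1$ on $\mathcal H_D$ for remote-clique, remote-star or remote-bipartition, then $m>\frac1{256}\big(\frac h{52\beta}\big)^{D-1}$.*

*Proof.* Clearly $m\ge k$. By Fact 2 we may assume that the tree is complete $b$-ary of height $h$. Take $K=k/2$ in (a) and (b), and $K=1$ in (c). Let $s$ be least with $K2^s\ge64bm$. Then $\psi(R)=2^{s-1}<64bm/K$, so
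$$m>\frac K{128\cdot2^D}\max\Big\{R^{D-1},\frac{R^D}h\Big\}.\tag{4}$$
It remains to bound $R$ from below. Apply Lemma 5 to a child $v^*$ of the root, with $\Delta=h/13$. Call a point *deep* if it has altitude $-\Delta$.

For (a) and (b), call a copy *good* if it contains a deep point. All copies contain equally many points, so at least half of them are good. Set $\eta_i=2R$ for good copies and $\eta_i=2R+\Delta$ for the others. Put all probes in one leaf outside the subtree of $v^*$, and leave the remaining leaves empty.

Each copy contains an input point at distance at least $2R+\Delta$ from its probe. Let $O$ consist of these $K$ pairs. Let $Y$ be any $k$ points forwarded by the root. Its non-probe points have altitude 0, so any two of them in the same copy are within distance $R$.

*Remote-edge.* We have $\operatorname{div}(O)\ge2R+\Delta$. If some copy has two non-probe points of $Y$, then $\operatorname{div}(Y)\le R$. Otherwise every copy contributes its probe and exactly one other point, and a good copy shows that $\operatorname{div}(Y)\le2R$. The ratio is therefore at least $1+\Delta/(2R)$. Ratio $\beta$ forces $R\ge h/(26\beta)$, and (4) gives (b).

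*Remote-tree and remote-cycle.* For $K=1$ these have the same ratio as remote-edge, so let $K\ge2$. Put $K'=K-1$ for trees and $K'=K$ for tours. A spanning tree or tour of $O$ has $K'+K$ edges, of which at least $K'$ join different copies. Hence
$$\operatorname{div}(O)\ge K'H+K(2R+\Delta).$$
Suppose that $Y$ has $y_i$ points in copy $i$. Join them by a path that starts at the probe, if the probe is present. Its length is at most $\eta_i+(y_i-2)R$. This also holds when $y_i\le1$ or the probe is absent, because $\eta_i\ge2R$. Since $\sum_iy_i=2K$, the paths have total length at most $\sum_i\eta_i\le K(2R+\Delta/2)$. Linking them in the order of the copies gives
$$\operatorname{div}(Y)\le K'H+K(2R+\Delta/2).$$
For all three measures in (a), the ratio is thus at least $1+\Delta/(12R+9\Delta)$. If this is at most $1+\epsilon$ with $\epsilon\le1/18$, then $R\ge\Delta/(24\epsilon)=h/(312\epsilon)$. Now (4) gives (a).

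*The other three measures.* In place of the probes, use $k/2$ new points of altitude 0 with unused tags. Each measure is a minimum of sums of a fixed number $\nu$ of distances. Every point reaching the root has altitude 0, so the output has $k$-diversity at most $\nu R$.

Let $O$ consist of the new points and $k/2$ deep points, which exist because $N\ge k$. In each sum for $O$, at least half of the terms join a new point to a deep point. Indeed, their number is $k^2/4$ for the clique and $k/2$ for a star. For a balanced cut with $a$ deep points on one side, it is $a^2+(k/2-a)^2\ge k^2/8$. So $\operatorname{div}(O)\ge\nu\Delta/2$. This forces $R\ge h/(26\beta)$, and (4) gives (c). ∎

The number of points in the hard input is determined by the parameters and is at most $128b^hm+k$. Theorems 1 and 2 give Table 1. They also give the following threshold, which leaves only $D=1$ undecided.

**Corollary 1.** *Fix one of the six measures, an even $k$, $0<\epsilon\le1/18$ and $C\ge15$. On $(C,D)$-homogeneous spaces, deterministic schemes of ratio $1+\epsilon$ whose size is bounded independently of the tree exist if $D<1$, and do not exist if $D>1$.*

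## 6 Stronger schemes: randomization and coordinates

### 6.1 Randomization

The altitudes in Lemma 5 depend on the choices made by the scheme. Against a randomized scheme the input must be fixed in advance, and we obtain a smaller exponent.

**Theorem 3.** *Let $D>2$, $k=2$ and $\epsilon>0$, and let $g\ge2$ be even. Suppose that a scheme of size $m$ with shared randomness, on the complete binary tree of height $g+1$, returns a $(1+\epsilon)$-core-set with probability at least $2/3$ on every input from $\mathcal H_D$. Then*
$$m\ge\min\Big\{2^{g/2-1},\ \frac{g^{D/2-1}}{9\,(4D\epsilon)^{D/2}}\Big\}.$$

*Proof.* Assume $m\le2^{g/2-1}$. Use the space of Section 4.1 with $K=1$, $h=g$, $\Delta=g/2$, $\eta_0=2R$, and the least $s$ such that $2^s\ge80gD^Dm^2$.

Put the probe in the right subtree of the root. Give each of the $2^g$ leaves of the left subtree one point, with its own tag and an independent uniform cell. Choose one of these points, $p^*$, uniformly and independently. Let $a(p)$ be the height of the lowest common ancestor of $p$ and $p^*$, and give $p$ the altitude $-\max\{0,g/2-a(p)\}$.

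Consider the flat run in the left subtree, which is independent of $p^*$. Call two points a *bad pair* if some node receives both in this run and their altitudes differ by more than the distance between their positions. Such a pair consists of points $p\in T_c$ and $q\in T_{c'}$ for two siblings $c,c'$, with $p^*$ below $c$. If the parent of these siblings has height $i$, then $a(q)=i$ and $a(p)=i-t$ for some $1\le t\le g$, and $\|\bar p-\bar q\|\le t$.

Condition on the random bits and on the cell differences within each of the two sibling subtrees. This fixes $T_c$ and $T_{c'}$ and leaves $\bar p-\bar q$ uniform. By Lemma 4, $\|\bar p-\bar q\|\le t$ has probability at most $2t^D/2^s$. Independently, $a(p)=i-t$ has probability at most $2^{i-t-g}$. There are $2^{g-i+1}$ ordered pairs of siblings whose parent has height $i$. Since $t^D\le D^De^{t/2}$, the expected number of bad pairs is at most
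$$gm^2\sum_{t\ge1}2^{1-t}\,\frac{2t^D}{2^s}\le\frac{20gD^Dm^2}{2^s}\le\frac14.$$
Also, the flat run outputs a point with $a(p)<g/2$ with probability at most $m2^{-g/2-1}\le1/4$.

So with probability at least $1/2$, the actual run in the left subtree equals the flat run and outputs only points of altitude 0. The points reaching the root then have diameter at most $2R$, while $p^*$ is at distance $2R+g/2$ from the probe. The success guarantee forces $R\ge g/(4\epsilon)$. Therefore
$$80gD^Dm^2>2^{s-1}=\psi(R)\ge\frac{R^D}g\ge\frac{g^{D-1}}{(4\epsilon)^D},$$
which gives the bound. ∎

### 6.2 Coordinates

Nodes that share a low-dimensional coordinate system can round to a common grid, and then errors do not accumulate. We show that coordinates in $\ell_\infty$ give no such help when only the data have low dimension. We use the following theorem, in which a *copy* means an order-preserving isometric copy.

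**Fact 3** (Nešetřil [14]). *For all finite linearly ordered metric spaces $A,B$ and any finite number of colors, there is a finite linearly ordered metric space $W$ with the following property. Every coloring of the copies of $A$ in $W$ admits a copy of $B$ in which all copies of $A$ have the same color.*

**Theorem 4.** *Theorem 2 also holds for deterministic schemes whose points are vectors of $\ell_\infty$ and whose nodes may read the coordinates of the points they receive. Here the messages must come from a finite alphabet, and the ratio must hold for every input isometric to a subset of a space in $\mathcal H_D$.*

*Proof.* Let $n$ be the size of the hard input in Theorem 2, and let $\Lambda$ be the finite, linearly ordered set of labels with index at most $n$. It suffices to construct a scheme in the sense of Definition 1 with the same size and ratio on inputs of $n$ points.

A *view* consists of a node, a metric on a set of labels, and a tuple of messages. Each view has finitely many possible outputs, so the set of all schemes is a compact product space. Correctness on one input involves finitely many views and is a closed condition. It is therefore enough to handle any finite family of inputs.

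Let $B$ be the disjoint union of these inputs, with one large distance between points of different inputs. Order $B$ so that each input is ordered by its labels. Applying Fact 3 repeatedly, we obtain a space $W$ that works for all subspaces $A$ of $B$ at once. Embed $W$ isometrically in $\ell_\infty$.

Color an ordered subspace of $W$ by the table of outputs of the given scheme on it. The table ranges over all nodes, all increasing labelings from $\Lambda$, and all tuples of messages, with a default entry for impossible combinations. The number of colors is finite and independent of $W$. So there is a copy of $B$ in which the color of a subspace depends only on its ordered isometry type.

These tables define a scheme that sees only labels, distances and messages; we define it arbitrarily on the remaining views. On each input of our family it behaves exactly as the given scheme does on the embedded copy of that input. It is therefore correct on the whole family. ∎

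With a one-letter alphabet, Theorem 4 covers the repeated application of any function that maps finite subsets of $\ell_\infty$ to subsets of at most $m$ points. This is the form in which composable core-sets are defined in [7, 11].
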